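\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,hyperref}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{H\!\!}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\ex}{\mathsf e}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{On the Optimal Communication Exponent of Biased Decentralized Stochastic Approximation under High-Order Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many communication rounds a network needs to find an $\epsilon$-zero of a biased mean field from Markov samples, in high dimension. The mean field need not be a gradient. It is comparable in length to the gradient of an unobserved non-convex potential, and makes an angle at most $\omega<\pi/2$ with it. We assume that both vector fields have bounded derivatives of orders one to three, that the updates are Lipschitz with bounded noise, and that the chain is uniformly ergodic. Let
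\[
\ex(\omega)=\frac43+\frac{\pi}{3(\pi-\omega)} .
\]
For every $\delta>0$, a randomized scheme with two evaluations per sample uses ${\cal O}(D\epsilon^{-\ex(\omega)-\delta})$ rounds and ${\cal O}(\tau\epsilon^{-2\ex(\omega)-\delta})$ samples, where $D$ is the diameter and $\tau$ the mixing time. Local computation is not counted. Conversely, on path graphs, $\Omega(D\epsilon^{-\ex(\omega)})$ rounds are necessary for every randomized scheme whose sample budget and query radius do not depend on the dimension. The lower bound holds for any fixed number of bounded derivatives.
\end{abstract}

\section{Introduction}
In learning over networks, communication is often more expensive than sampling. The samples may come from a Markov chain, and the update direction may be only a surrogate for a gradient. Wai \cite{wai} analyzed decentralized stochastic approximation (SA) with both features, under the bias condition of \cite{karimi}. That analysis reaches $\|\overline h\|\le\epsilon$, where $\overline h$ is the mean field, with $\widetilde{\cal O}(\epsilon^{-4})$ rounds and samples. Large minibatches reduce the number of averaging steps to ${\cal O}(\epsilon^{-2})$. In these bounds the bias affects only constants.

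For exact gradients, $\epsilon^{-2}$ steps are necessary if the gradient is merely Lipschitz \cite{cdhs1}. Under third-order smoothness the optimal exponent is $5/3$ \cite{guilty,zhou}. The method of \cite{guilty} relies on having a true gradient, and it compares function values to detect non-convexity. A biased SA scheme has a non-symmetric Jacobian and never sees its potential. Linearizing the field is not enough either. Progress has to be made on balls of radius $\epsilon^{1/3}$, where the Jacobian varies by $\epsilon^{1/3}$, while the eigenvalues that matter are of size $\epsilon^{2/3}$.

This paper finds the optimal exponent for every bias angle $\omega<\pi/2$, when the mean field and the gradient of the potential have three or more bounded derivatives. The contributions are as follows.
\begin{itemize}
\item We give a randomized scheme whose exponent in rounds is arbitrarily close to $\ex(\omega)\in[5/3,2)$. It works with uniformly ergodic Markov samples and Lipschitz updates with bounded noise. It needs no bound on heterogeneity.
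\item We prove a lower bound with exponent $\ex(\omega)$ for dimension-free randomized schemes on paths. Thus the bias changes the exponent, and derivatives beyond the third do not improve it.
\item The upper bound rests on three tools. A minimax argument over all potentials that fit the observations replaces function values. A Krylov space is shown either to solve a non-normal linear system quickly or to contain a vector that explains the failure. An induction over spectral scales shows that, when no descent can be certified, the field is nearly linear along suitable curves.
\end{itemize}
The closest works are those for $\omega=0$: the upper bound of \cite{guilty}, the deterministic lower bounds of \cite{cdhs2,zhou}, and the randomized lower bounds of \cite{zss,zhang}. For convex problems, \cite{vasin} uses potential theory to show that a fixed relative gradient error degrades accelerated rates. The effect of a corner of the spectrum on Krylov methods is classical \cite{dtt}.

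Several ideas are borrowed. The principle of assuming convexity until it is refuted is from \cite{guilty}, and random signs are used to cancel a cubic term in \cite{yu}. Our inequality \eqref{eq:T0} is a variant of one in \cite{nesterov}. Pseudospectra of Arnoldi matrices appear in \cite{toh}, and power series for invariant manifolds in \cite{cabre}. The lower bound uses the scalar nonlinearity of \cite{cdhs2}, the block idea of \cite{zhou}, the splitting over a path of \cite{scaman}, and an information recursion in the style of \cite{ser}.

\section{Decentralized SA Model}
There are $n\ge2$ agents on a connected undirected graph $G$ of diameter $D$. Agent $i$ has a local update $\cH_i(\theta;x)\in\RR^d$, where $\theta\in\RR^d$ and $x$ is the state of a Markov chain $\{X^t\}$ with kernel $\mathsf P$ and an arbitrary initial state.
\begin{Assumption}\label{h:mix}
The chain has a stationary law $\mu$, and $\sup_x\|\mathsf P^\tau(x,\cdot)-\mu\|_{\rm TV}\le1/4$.
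\end{Assumption}
The averaged mean field is $\overline h(\theta)=\frac1n\sum_i\int\cH_i(\theta;x)\mu(dx)$. The agents seek a common point with $\|\overline h\|\le\epsilon$.
\begin{Assumption}\label{h:noise}
Each $\cH_i(\cdot;x)$ is $L$-Lipschitz, and $\|\frac1n\sum_i\cH_i(\theta;x)-\overline h(\theta)\|\le\sigma$ for all $\theta,x$.
\end{Assumption}
\begin{Assumption}\label{h:bias}
There is a potential $V$ with $V(0)-\inf V\le\Delta$ such that, at every point,
\[
\ip{\overline h}{\nabla V}\ge c_0\|\overline h\|^2,\qquad \|\nabla V\|^2\le d_0\|\overline h\|^2,\qquad \ip{\overline h}{\nabla V}\ge\cos\omega\,\|\overline h\|\,\|\nabla V\| .
\]
Here $0<c_0\le\sqrt{d_0}$ and $0\le\omega\le\arccos(c_0/\sqrt{d_0})$.
\end{Assumption}
The first two inequalities are the bias condition of \cite{wai}. They imply the third with $\omega=\arccos(c_0/\sqrt{d_0})$. We state the third separately so that a smaller angle can be used when one is known.
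\begin{Assumption}\label{h:smooth}
For an integer $p\ge3$, the maps $\overline h$ and $\nabla V$ are $C^p$, and their derivatives of orders $1,\dots,p$ have operator norm at most $L$.
\end{Assumption}
This is more smoothness than \cite{wai} assumes. It concerns only the averaged field and the potential.

\subsection{Ergodic Data with Distorted Gradients}
Decentralized stochastic gradients with ergodic data have $\omega=0$. A relative error $\|\overline h-\nabla V\|\le a\|\nabla V\|$ with $a<1$ gives the inequalities of H\ref{h:bias} with $\omega=\arcsin a$, $c_0=1/(1+a)$ and $d_0=(1-a)^{-2}$. Another example is $\nabla V=B\overline h$, for an unknown matrix with $\|B\|\le1$ and $\ip{v}{Bv}\ge\cos\omega\|v\|^2$. Our hard instances have this last form, up to scaling.

\subsection{Admissible Schemes}
A \emph{scheme} follows a fixed schedule of sampling steps and communication rounds. In a sampling step, each agent $i$ chooses two points, the chain moves once, and the agent sees $\cH_i(\cdot;X^t)$ at both points. In a round, each agent sends a message to each neighbor. Points, messages and outputs are arbitrary measurable functions of the agent's past observations and of random bits. The agents know $G$ and the constants above. They do not observe $X^t$, $V$ or $\nabla V$.

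A scheme is \emph{dimension-free} if some $\mathsf B\ge1$, independent of $d$, bounds the number of sampling steps and the norms of all queries and outputs, whatever is observed. The number $\mathsf B$ may depend on all other parameters in any way.

\section{Finite-Time Analysis}
\begin{Theorem}\label{thm:up}
Assume H\ref{h:mix}--H\ref{h:smooth} with $p=3$, and let $\delta>0$. There is a constant $C$, depending only on $\delta,\omega,c_0,d_0,L,\sigma,\Delta$, with the following property. For every $\epsilon\in(0,1]$, a dimension-free randomized scheme with at most
\[
C\,D\,\epsilon^{-\ex(\omega)-\delta}\ \text{ rounds}\qquad\text{and}\qquad C\,\tau\,\epsilon^{-2\ex(\omega)-\delta}\ \text{ sampling steps}
\]
gives all agents the same point $\widehat\theta$, and $\Pr(\|\overline h(\widehat\theta)\|\le\epsilon)\ge3/4$. Each message consists of ${\cal O}(1)$ vectors in $\RR^d$.
\end{Theorem}

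\begin{Theorem}\label{thm:low}
Fix $p\ge3$, positive $L,\sigma,\Delta$, and $c_0,d_0,\omega$ as in H\ref{h:bias}. There are $c,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$ and let $G$ be a path on $3q$ nodes, $q\ge1$. For every dimension-free randomized scheme with at most $c\,D\,\epsilon^{-\ex(\omega)}$ rounds, there is an instance of H\ref{h:mix}--H\ref{h:smooth}, in some dimension and with independent samples, on which the output $\widehat\theta$ of agent $1$ has $\Pr(\|\overline h(\widehat\theta)\|\le\epsilon)<1/2$.
\end{Theorem}

The exponent is $5/3$ at $\omega=0$ and $16/9$ at $\omega=\pi/4$, and it tends to $2$ as $\omega\to\pi/2$. Given $\omega$, the values of $c_0,d_0$ affect only constants. Suppose that $G$ carries a symmetric mixing matrix with spectral gap $\bar\rho$, as in \cite{wai}. Then $D={\cal O}(\bar\rho^{-1/2}\log n)$, since a Chebyshev polynomial of this degree in the matrix has only positive entries. For the lazy walk on a path, $D\asymp\bar\rho^{-1/2}$.

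For small $\delta$ the sample bound is below $\epsilon^{-4}$, but we do not claim that it is optimal. For independent unbiased gradients, $\epsilon^{-3}$ samples suffice \cite{spider}. The constant $C$ grows quickly as $\delta\to0$, and we do not bound local computation.

\subsection{Proof of Theorem~\ref{thm:up}}
Fix an integer $\ell\ge6$ and an angle $\omega'\in(\omega,\pi/2)$. Define $\alpha,\kappa,K,N$ by
\[
\alpha=\frac{\pi}{2(\pi-\omega')}\in(\tfrac12,1),\qquad K=\kappa^{1/\ell},\qquad \epsilon=L\kappa^{-3/2}K^4,\qquad N=\lceil\kappa^\alpha\rceil .
\]
The numbers $K^6,K^7,\dots,K^\ell=\kappa$ are called \emph{levels}. Constants in $\lesssim$ and ${\cal O}(\cdot)$ may depend on $\ell,\omega',\omega,c_0,d_0,L,\sigma,\Delta$, and $o(\cdot)$ refers to $\kappa\to\infty$. By decreasing $\epsilon$, we may assume that $\kappa$ exceeds any such constant.

Let $h(x)=L^{-1}\kappa^{3/2}\overline h(x/\sqrt\kappa)$, and replace $V$ by $L^{-1}\kappa^2V(x/\sqrt\kappa)$. The inequalities of H\ref{h:bias} are unchanged, and the gap becomes $\Delta\kappa^2/L$. The first three derivatives of $h$ and $\nabla V$ are bounded by $\kappa$, $\sqrt\kappa$ and $1$. The goal is now $\|h\|\le K^4$.

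We write the bias condition as $\nabla V(x)\in\cC(h(x))$, where
\[
\cC(v)=\{g:\ \ip vg\ge c_0\|v\|^2,\ \|g\|\le\sqrt{d_0}\|v\|,\ \ip vg\ge\cos\omega\|v\|\|g\|\}.
\]
This set is convex and compact, and $\cC(tv)=t\,\cC(v)$. Also,
\begin{equation}\label{eq:lipC}
\dist(g,\cC(v'))\le\dist(g,\cC(v))+\sqrt{d_0}\|v-v'\|.
\end{equation}
Indeed, for $v\ne0$, the scaled plane rotation taking $v$ to $v'$ maps $\cC(v)$ into $\cC(v')$ and is within $\|v-v'\|/\|v\|$ of the identity. The case $v=0$ is immediate.

\paragraph{Queries.} A \emph{value query} at $x$ returns $h(x)$ with error at most $1$. A \emph{product query} at $(x,v)$, with $\|v\|=1$, returns $\nabla h(x)v$ with error at most $N^{-1/2}$, where $\nabla h$ is the Jacobian.
\begin{Lemma}\label{lem:query}
Agent $1$ can obtain the answer to either query in $2D$ rounds, with conditional failure probability at most $\kappa^{-4}$. A value query takes ${\cal O}(\tau\kappa^3\log\kappa)$ sampling steps, and a product query takes ${\cal O}(\tau\kappa^2N\log\kappa)$.
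\end{Lemma}
For now, suppose that all answers are accurate. The next lemma assumes a spectral bound only inside the Krylov space, where it can be checked. For a level $\nu$, let
\[
\Omega_\nu=\{\lambda\in\mathbb C:\ \nu/2\le|\lambda|\le4\kappa,\ |\arg\lambda|\ge\omega'\}.
\]
\begin{Lemma}\label{lem:krylov}
Let $\|B\|\le2\kappa$, $\|w\|=1$, $\eta>0$ and $\cK={\rm span}_{\mathbb C}\{w,Bw,\dots,B^{N-1}w\}$. If
\begin{equation}\label{eq:nowit}
\|(B-\lambda)v\|\ge\eta|\lambda|\|v\|\qquad\text{for all }v\in\cK,\ \lambda\in\Omega_\nu,
\end{equation}
then $\dist(w,(B+\nu)\cK)\le\exp\big(\pi^2\eta^{-2}-\frac1{12}N(\nu/\kappa)^\alpha\big)$.
\end{Lemma}

\paragraph{Exploring a point $z$.} Let $b$ be the answer to a value query at $z$, and put $\cS_0={\rm span}\{b\}$. We build subspaces $\cS_0\subset\dots\subset\cS_I=\cS$ with nested orthonormal bases. The depth $I$ depends only on $\ell$ and is fixed in Lemma~\ref{lem:key}. Given $\cS_i$, do the following.
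\begin{enumerate}
\item For each new basis vector $e$, let $Je$ be the answer to the product query $(z,e)$. For each new ordered pair $(e,e')$, let $2Q(e,e')$ be the answer at $(z+e',e)$ minus $Je$. Extend $J$ linearly and $Q$ bilinearly. Stop here if $i=I$.
\item From each basis vector $e$, run $N$ Arnoldi steps using product queries at $z$. The queried vectors are orthonormal. Hence the answers are exact for a real matrix $B$ with $\|B-\nabla h(z)\|\le1$, and $B$ is known on its Krylov space $\cK$. For each level $\nu$, test \eqref{eq:nowit} with $\eta=1/\log\kappa$. If it fails, record the real and imaginary parts of a violating vector. Otherwise record a real $y\in\cK$ minimizing $\|(B+\nu)y-e\|$.
\item Let $\cS_{i+1}$ be spanned by $\cS_i$, $J\cS_i$, $Q(\cS_i,\cS_i)$ and the recorded vectors.
\end{enumerate}
We have $\dim\cS={\cal O}(1)$, so this takes ${\cal O}(N)$ product queries. On $\cS$, the maps $J$ and $2Q$ are within ${\cal O}(1)$ of the first two derivatives of $h$ at $z$. Thus $\|Q\|\lesssim\sqrt\kappa$, and the \emph{model} $m(u)=b+Ju+Q(u,u)$ satisfies
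\begin{equation}\label{eq:model}
\|h(z+u)-m(u)\|\lesssim1+\|u\|^3,\qquad u\in\cS.
\end{equation}
For each level $\nu$ and each $i<I$, at least one of the following holds.
\begin{itemize}
\item[(S)] For every $w\in\cS_i$ there is $y\in\cS_{i+1}$ with $\|(J+\nu)y-w\|\le\|w\|/K$.
\item[(W)] Some unit vector $v\in\cS_{i+1}+{\rm i}\cS_{i+1}$ and some $\lambda\in\Omega_\nu$ satisfy $\|(J-\lambda)v\|\le2|\lambda|/\log\kappa$.
\end{itemize}
Indeed, $J-B={\cal O}(1)$ on $\cS$, so a failed test gives (W). If no test fails, then each recorded $y$ has residual at most $K^{-2}$, by Lemma~\ref{lem:krylov} and $N(\nu/\kappa)^\alpha\ge K^3$. By \eqref{eq:nowit} it also has $\|y\|\le2\nu^{-1}\log\kappa\le K^{-2}$. Linear combinations give (S).

\paragraph{Potentials that fit the data.} The scheme works in epochs. Translate the starting point of the current epoch to $0$. A polynomial $W$ of degree at most three \emph{fits} an explored point $z$ if
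\begin{equation}\label{eq:fit}
\dist\big(\nabla W(z+u),\cC(m(u))\big)\le C_1(1+\|u\|^3)\qquad\text{for all }u\in\cS .
\end{equation}
Let $W_0$ be the cubic Taylor polynomial of $V-V(0)$ at $0$. Then $\|\nabla V(x)-\nabla W_0(x)\|\le\|x\|^3$ and
\begin{equation}\label{eq:taylor}
V(x)-V(0)\le W_0(x)+\|x\|^4 .
\end{equation}
By \eqref{eq:lipC} and \eqref{eq:model}, we can fix $C_1={\cal O}(1)$ so that $W_0$ fits every explored $z$ with $\|z\|\le1$.

Let $\cW$ consist of the polynomials that vanish at $0$, have their first three derivatives at $0$ bounded by $\kappa$, and fit all points explored in the epoch. This set is known to the scheme. It is compact, and it is convex because each $\cC(v)$ is convex.
\begin{Lemma}\label{lem:minimax}
If $\cW\neq\emptyset$, at least one of the following holds. Either a finitely supported random vector $Y$ with $\|Y\|\le2\kappa$ satisfies
\begin{equation}\label{eq:lottery}
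\EE[W(Y)+\|Y\|^4]<-1\qquad\text{for all }W\in\cW,
\end{equation}
or some $W\in\cW$ satisfies
\begin{equation}\label{eq:floor}
W(x)+\|x\|^4\ge-1\qquad\text{for all }x\in\RR^d.
\end{equation}
\end{Lemma}
The polynomial in \eqref{eq:floor} need not be the true $W_0$. The main step of the proof shows that its existence alone makes an implicit Euler step succeed.
\begin{Lemma}\label{lem:key}
There is a depth $I=I(\ell)$ such that the following holds for large $\kappa$. Let $\nu_0$ be a level, and let $z$ be an explored point with $\|z\|\le1$ and $\|h(z)\|\lesssim\sqrt{K\nu_0}$. Suppose that $W$ fits $z$, satisfies \eqref{eq:floor}, and has $W(z)\le{\cal O}(1)$. Then some $y\in\cS$ satisfies
\begin{equation}\label{eq:implicit}
\|y\|\le1/K,\qquad\|m(y)+\nu_0y\|\le1 .
\end{equation}
Every such $y$ has $\|h(z+y)\|\lesssim\sqrt{\nu_0}$ and $W(z+y)\le{\cal O}(1)$.
\end{Lemma}

\paragraph{One epoch.}
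\begin{enumerate}
\item Make a value query at $0$, with answer $b$. If $\|b\|>\sqrt{K\kappa}$, move to $-b/(\sqrt\kappa\|b\|)$ and end the epoch.
\item Set $z=0$. For $\nu_0=K^\ell,\dots,K^6$ in turn, explore $z$, choose $y$ as in \eqref{eq:implicit}, and replace $z$ by $z+y$. If there is no such $y$, go to step 4.
\item If a value query at $z$ has norm at most $K^4-1$, output $z$ and stop.
\item Choose $Y$ as in \eqref{eq:lottery}, move to a fresh draw of $Y$, and end the epoch.
\end{enumerate}
We claim that an epoch that does not stop lowers $V$ by at least $1$ in conditional expectation. In step 1 the decrease is at least $c_0\sqrt K-\sqrt{d_0/\kappa}-\frac12\ge1$.

Suppose that step 4 is reached. Then $\|\nabla V(0)\|\le\kappa$, and all explored points have norm at most $\ell/K\le1$. Hence $W_0\in\cW$. If some $W\in\cW$ satisfied \eqref{eq:floor}, Lemma~\ref{lem:key} would apply at each level in turn, starting from $W(0)=0$. Step 2 would then finish with $\|h(z)\|\lesssim K^3$, and step 3 would stop. So $Y$ exists by Lemma~\ref{lem:minimax}, and \eqref{eq:taylor} proves the claim.

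It follows that the expected number of epochs that do not stop is at most $\Delta\kappa^2/L$. We run $\lceil8\Delta\kappa^2/L\rceil$ epochs, padded to a fixed schedule. They produce an output with probability at least $7/8$, and any output has $\|h\|\le K^4$. Agent $1$ broadcasts it.

There are ${\cal O}(\kappa^2N)$ queries in all. By Lemma~\ref{lem:query}, with probability at least $7/8$ the actual run equals the run in which each inaccurate answer is replaced by the exact one. The analysis above applies to the latter run, so the success probability is at least $3/4$. If the actual run finds no $Y$ or exhausts its epochs, it outputs the initial point. Each epoch moves by at most $2\kappa$, so the scheme is dimension-free.

The scheme uses ${\cal O}(D\kappa^2N)$ rounds. Since $N\ge\sqrt\kappa$, it uses ${\cal O}(\tau\kappa^4N^2\log\kappa)$ sampling steps. Finally,
\[
\kappa^2N\lesssim\epsilon^{-(2+\alpha)/(3/2-4/\ell)},
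\]
and $(2+\alpha)/(3/2-4/\ell)\to\ex(\omega)$ as $\ell\to\infty$ and $\omega'\downarrow\omega$. This proves Theorem~\ref{thm:up}.

\subsection{Proof of Theorem~\ref{thm:low}}
We start from a field that reveals its directions slowly.
\begin{Lemma}\label{lem:chain}
With the parameters of Theorem~\ref{thm:low}, there is $c_1>0$ such that the following holds for small $\epsilon$. There are finite-dimensional Euclidean spaces $\{0\}=E_0\subset\dots\subset E_{T+1}=E$ with $T\ge c_1\epsilon^{-\ex(\omega)}$, a field $g$ on $E$, and a potential $U$ on $E$, such that:
\begin{enumerate}
\item $(g,U)$ satisfies H\ref{h:bias}, and satisfies H\ref{h:smooth} with $L/4$ in place of $L$;
\item $g(E_j)\subset E_{j+1}$ for $j\le T$, and $\|g\|\ge2\epsilon$ on $E_T$.
\end{enumerate}
\end{Lemma}
Let $\Pi_j$ be the orthogonal projection onto $E_j$. Put $g_j=3\sum_k(\Pi_k-\Pi_{k-1})g$, where the sum is over $1\le k\le T+1$ with the parity of $j$. Then $g_1+g_2=3g$, and $g_j(E_j)\subset E_j$ for $j\le T$.

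\paragraph{The instance.} Let $O:E\to\RR^d$ be a uniformly random isometry. The first $q$ agents have mean field $h_i(\theta)=Og_1(O^\top\theta)$. The last $q$ have $Og_2(O^\top\theta)$, and the others have $0$. Thus $\overline h(\theta)=Og(O^\top\theta)$, with potential $U(O^\top\theta)$. Let $\sigma_0=\min\{\sigma/5,L/12\}$ and
\[
\cH_i(\theta;X)=h_i(\theta)+\sigma_0\big(\xi_i+\Xi_i\,{\rm proj}(\theta/\mathsf B)\big),
\]
where proj is the projection onto the unit ball. The entries of $\xi_i\in\RR^d$ and $\Xi_i\in\RR^{d\times d}$ are independent ${\cal N}(0,1/d)$ variables, drawn afresh at every step. We replace both by zero if $\|\xi_i\|>2$ or $\|\Xi_i\|>3$. Then H\ref{h:mix}--H\ref{h:smooth} hold. The probability of any replacement during a run tends to $0$ as $d\to\infty$, so we may analyze the Gaussian version.

Cut the schedule into phases at every $q$th round. Within a phase, nothing observed by one of the two outer groups can reach the other. We can therefore list the evaluations of each phase with those of the left group first and those of the right group second. The observations of the middle agents are independent of $O$, and we include them in the random seed. This gives batches $j=1,2,\dots$, where batch $j$ evaluates $g_j$. Each query is a function of the seed and the earlier answers in the list. With at most $q(T/2-1)$ rounds, there are at most $T$ batches. It suffices to show that every such scheme fails, since $D=3q-1$.

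\paragraph{The information bound.} Let $\mathbb P$ be the law of the run. Let $\mathbb Q$ be its law when the mean field in batch $j$ is replaced by $Og_j(\Pi_jO^\top\theta)$. Let $\mathsf{KL}_t$ be the divergence of $\mathbb P$ from $\mathbb Q$ on $O$, the seed and the first $t$ pairs of answers.

Under $\mathbb Q$, the answers up to batch $j$ depend on $O$ only through $O|_{E_j}$. Let $v$, with $\|v\|\le1$, be determined by the seed and the first $t$ pairs, all in batches up to $j$. Given $O|_{E_j}$ and these data, the rest of $O$ is uniform under $\mathbb Q$. For $d\ge2\dim E$, comparison with chi-square moments gives
$\EE_{\mathbb Q}\exp(\frac d8\|({\rm Id}-\Pi_j)O^\top v\|^2)\le2^{\dim E/2}$.
By the Donsker--Varadhan inequality,
\begin{equation}\label{eq:dv}
\EE_{\mathbb P}\|({\rm Id}-\Pi_j)O^\top v\|^2\le8(\mathsf{KL}_t+\dim E)/d .
\end{equation}
Suppose that the next query is a pair $\theta\ne\theta'$ in batch $j$, and put $v=(\theta'-\theta)/\|\theta'-\theta\|$. Its answer is equivalent to the value at $\theta$ together with $\mathsf B$ times the difference quotient. The noise in this pair is $\sigma_0(\xi_i+\Xi_i\theta/\mathsf B,\ \Xi_iv)$. In each coordinate, its covariance is $\sigma_0^2/d$ times a $2\times2$ matrix with determinant at least $1$ and trace at most $3$. The covariance is thus at least $\sigma_0^2/(3d)$.

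The first two derivatives of $g_j$ are bounded. So the means under $\mathbb P$ and $\mathbb Q$ differ by at most
\[
\textstyle C_2\sum_{w\in\{\theta/\mathsf B,\,\theta'/\mathsf B,\,v\}}\|({\rm Id}-\Pi_j)O^\top w\|,
\]
with $C_2$ independent of $d$. If $\theta=\theta'$, omit the difference quotient and $v$. The chain rule and \eqref{eq:dv} give
\[
\mathsf{KL}_{t+1}\le\mathsf{KL}_t+C_3(\mathsf{KL}_t+\dim E),\qquad\mathsf{KL}_0=0,
\]
with $C_3$ independent of $d$. There are at most $n\mathsf B$ pairs, so $\mathsf{KL}_t$ stays bounded as $d\to\infty$. Applying \eqref{eq:dv} to $\widehat\theta/\mathsf B$ shows that $\dist(O^\top\widehat\theta,E_T)\to0$ in probability. Since $g$ is Lipschitz and $\|g\|\ge2\epsilon$ on $E_T$, the success probability tends to $0$. Fixing a large $d$ and a suitable $O$ proves Theorem~\ref{thm:low}.

\section{Conclusions}
Under H\ref{h:mix}--H\ref{h:smooth}, the optimal dimension-free exponent of communication rounds is $\frac43+\frac{\pi}{3(\pi-\omega)}$ for every smoothness order $p\ge3$. We leave open whether the loss $\delta$ can be removed, and whether a deterministic scheme attains the same exponent. The upper bound uses the smoothness of the unobserved potential, and we do not know the exponent when only the mean field is smooth.

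\appendix
\section{Proof of Lemma~\ref{lem:query}}
Agent $1$ sends the query down a shortest-path tree. Each agent averages its rescaled updates over $k\tau$ steps, and the results are summed up the tree.

Let $f$ be vector valued, with $\|f\|\le A$ and $\int f\,d\mu=0$. By H\ref{h:mix}, $\|\mathsf P^tf\|\le2A\,2^{-\lfloor t/\tau\rfloor}$, so $\sum_t\|\mathsf P^tf\|\le4\tau A$. Consider the Doob martingale of $\sum_{t=1}^{k\tau}f(X^t)$ at multiples of $\tau$. It starts within $4\tau A$ of $0$, and its $k$ increments have norm at most $9\tau A$. A Hilbert space martingale with $k$ increments of norm at most $a$ moves by $s$ or more with probability at most $2e^{-s^2/(2ka^2)}$ \cite[Thm.~3.5]{pinelis}. Hence, from any starting state, the average of $f$ is ${\cal O}(A\sqrt{\log\kappa/k})$ with probability at least $1-\kappa^{-4}$.

For a value query, $A=\sigma\kappa^{3/2}/L$. For a product query, use the difference quotient between $x$ and $x+\kappa^{-2}v$ on the same sample. Then $A=2\kappa$, and the mean is within $\kappa^{-3/2}$ of $\nabla h(x)v$. The stated batch sizes follow.\qed

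\section{Proofs of Lemmas~\ref{lem:krylov} \& \ref{lem:minimax}}
\paragraph{Lemma~\ref{lem:krylov}.} If $B\cK\subset\cK$, then $B+\nu$ is a bijection of $\cK$ by \eqref{eq:nowit}, and the distance is $0$. Otherwise $w,\dots,B^Nw$ are independent. On their span, define the functional $\phi_\lambda(f(B)w)=f(\lambda)$ for polynomials $f$ of degree at most $N$. Its kernel is $(B-\lambda)\cK$ and $\phi_\lambda(w)=1$. Therefore
\[
u(\lambda):=\log\|\phi_\lambda\|=-\log\dist(w,(B-\lambda)\cK)\ge0 .
\]
The map $\lambda\mapsto\phi_\lambda$ is holomorphic. So the Laplacian of $u$ equals $2\dist(\phi'_\lambda,\mathbb C\phi_\lambda)^2/\|\phi_\lambda\|^2$. This distance is the norm of $\phi_\lambda'$ on the kernel of $\phi_\lambda$. Differentiating $\phi_\lambda((B-\lambda)v)=0$ gives $\phi'_\lambda((B-\lambda)v)=\phi_\lambda(v)$. By \eqref{eq:nowit}, the Laplacian of $u$ is at most $2/(\eta|\lambda|)^2$ on $\Omega_\nu$.

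Let $\vartheta=\arg(-\lambda)$. The Laplacian of $\vartheta^2$ is $2/|\lambda|^2$. Thus $u+(\pi^2-\vartheta^2)/\eta^2$ is superharmonic and nonnegative on $\Omega_\nu$. On $|\lambda|=4\kappa$, we have $\|\phi_\lambda\|\ge|\lambda|^N/\|B^Nw\|\ge2^N$. The harmonic function
\[
N\log2\cdot(4\kappa)^{-\alpha}\big(|\lambda|^\alpha-(\nu/2)^{2\alpha}|\lambda|^{-\alpha}\big)\cos(\alpha\vartheta)
\]
is at most $N\log2$ on that arc and vanishes on the rest of the boundary. It therefore lies below the superharmonic function. At $\lambda=-\nu$ it is at least $\frac1{12}N(\nu/\kappa)^\alpha$.\qed

\paragraph{Lemma~\ref{lem:minimax}.} Suppose that no $W\in\cW$ satisfies \eqref{eq:floor}. Then the relatively open sets $\{W:W(y)+\|y\|^4<-1\}$, with $y$ rational, cover $\cW$. They are empty for $\|y\|>2\kappa$, by the coefficient bounds. Take a finite subcover, indexed by $y_1,\dots,y_k$. By compactness, $\max_W\min_j(W(y_j)+\|y_j\|^4)<-1$. The minimax theorem on $\cW$ and the simplex gives a law on $\{y_j\}$ satisfying \eqref{eq:lottery}. The inequality is strict, so the weights can be rational. The scheme may use the first such law in a fixed enumeration.\qed

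\section{Proof of Lemma~\ref{lem:key}}
Write $W(z+u)-W(z)=\ip au+\frac12\ip u{Hu}+\frac16\cT(u,u,u)$, with $H$ and $\cT$ symmetric. By the hypotheses, this is at least $-{\cal O}(1+\|u\|^4)$. Using $\pm u$, its odd part $\psi$ satisfies $|\psi(u)|\le\frac12\ip u{Hu}+{\cal O}(1+\|u\|^4)$. Since $\cT(u,u,u)=\psi(2u)-2\psi(u)$,
\begin{equation}\label{eq:T0}
|\cT(u,u,u)|\le3\ip u{Hu}+{\cal O}(1+\|u\|^4).
\end{equation}
In particular, $H\succeq-{\cal O}(1)$. So for each level $\nu$, the formula $|u|_\nu^2=\|u\|^2+\ip u{Hu}/\nu$ defines a Euclidean norm, with $|u|_\nu^2\ge\frac12\|u\|^2$. Apply \eqref{eq:T0} to $\sqrt\nu\,u$ with $|u|_\nu\le1$, and polarize. This gives
\begin{equation}\label{eq:T}
|\cT(u,v,w)|\lesssim\sqrt\nu\,|u|_\nu|v|_\nu|w|_\nu .
\end{equation}
We also use the following \emph{coefficient bound}, which follows from interpolation. If a vector polynomial of bounded degree has norm at most $A$ on $[-t,t]$, its $j$th coefficient is ${\cal O}(At^{-j})$.

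\paragraph{Slow jets.} Call a vector \emph{available} if it lies in some $\cS_i$ with enough depth left for the constructions below. We return to the depth at the end. A \emph{jet} of order $k$ is a polynomial $x(s)=\sum_{j=1}^kx_js^j$ with available coefficients. Let $P_j$ and $F_j$ be the coefficients of $s^j$ in $m(x(s))$ and $\nabla W(z+x(s))$. For $1\le j\le k$,
\[
P_j=Jx_j+\sum_{0<i<j}Q(x_i,x_{j-i}),\qquad F_j=Hx_j+\frac12\sum_{0<i<j}\cT(x_i,x_{j-i},\cdot).
\]
Put $r_\nu=\sqrt{\nu/K}$. The jet is \emph{$\nu$-slow} if $\|x_j\|\lesssim r_\nu$ and $\|P_j\|\lesssim\nu r_\nu$ for $1\le j\le k$. We prove the following statement for $\nu=\kappa,\kappa/K,\dots,\nu_0$.
\begin{quote}
${\rm Ext}(\nu)$: for $k\ge2$, every $\nu$-slow jet of order $k-1$ extends to a $\nu$-slow jet of order $k$.
\end{quote}
The constants in the conclusion may depend on $k$ and on those in the hypothesis. For $\nu=\kappa$, take $x_k=0$. Then $\|P_k\|\lesssim\sqrt\kappa\,r_\kappa^2\le\kappa r_\kappa$.

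Now suppose that Ext holds at a level $\nu\ge\nu_0$ and at all higher levels.

\paragraph{Step 1: a spectral bound.} Let $v$ be a unit vector with available real and imaginary parts. We claim that
\begin{equation}\label{eq:spec}
\|(J-\lambda)v\|\gtrsim|\lambda|\qquad\text{if }\ \nu/K\le|\lambda|\le4\nu,\ \ |\arg\lambda|\ge\omega' .
\end{equation}
First let $\xi$ be real and available, with $\|\xi\|\le1$ and $\|J\xi\|\le5\nu$. Write $r=r_\nu$, and extend $x_1=r\xi$ to a $\nu$-slow jet of order $2\ell$. For $|s|\le1/K$, the terms of $m(x(s))$ of degree above $2\ell$ are ${\cal O}(\sqrt\kappa\,r^2K^{-2\ell})={\cal O}(1)$. Also $1+\|b\|\lesssim\sqrt{K\nu}\le\nu rK^{-5}$. By \eqref{eq:lipC} and \eqref{eq:fit},
\[
\dist\big(\nabla W(z+x(s)),\,\cC(srJ\xi)\big)\lesssim\nu r(s^2+K^{-5}),\qquad|s|\le1/K .
\]
Thus $\|F_0\|\lesssim\nu rK^{-5}$, and $\|\nabla W(z+x(s))\|\lesssim\nu r/K$ on this interval. The coefficient bound gives $\|F_j\|\lesssim\nu rK^{j-1}$. Now $F_1=rH\xi$. Take $s=K^{-3}$ and divide by $sr$ to obtain
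\begin{equation}\label{eq:lin}
\dist(H\xi,\cC(J\xi))\lesssim\nu K^{-2}.
\end{equation}

Write $v=v_1+{\rm i}v_2$ and $\|(J-\lambda)v\|=\eta|\lambda|$. We may assume $\eta\le1/4$. Multiplying $v$ by ${\rm i}$ changes the sign of $\|Hv_1\|\|Jv_2\|-\|Hv_2\|\|Jv_1\|$. So we may choose the phase of $v$ to make this quantity zero. Then $\sum_j\|Hv_j\|\|Jv_j\|=\|Hv\|\|Jv\|$.

Apply \eqref{eq:lin} to $v_1$ and $v_2$. Its error is $o(|\lambda|)$, so $\|Hv\|\asymp|\lambda|$ and
\[
{\rm Re}\ip{Hv}{Jv}\ge(1-\eta)\cos\omega\,|\lambda|\|Hv\|-o(|\lambda|^2).
\]
On the other hand, $\ip{Hv}v$ is real and lies between $-{\cal O}(1)$ and $\|Hv\|$. Hence
\[
{\rm Re}\ip{Hv}{Jv}\le(\cos\omega'+\eta)|\lambda|\|Hv\|+{\cal O}(|\lambda|).
\]
Together these give $\eta\ge(\cos\omega-\cos\omega')/3$, which proves \eqref{eq:spec}.

\paragraph{Step 2: linear solves.} Step 1 at level $\nu$ and all higher levels excludes (W). So (S) holds. Its residual is again available, and we can apply (S) to successive residuals $2\ell$ times. Thus every available $w$ has an available $y$ with
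\begin{equation}\label{eq:solve}
\|(J+\nu)y-w\|\le\kappa^{-2}\|w\|,\qquad\|y\|\lesssim\|w\|/\nu .
\end{equation}
The second bound is \eqref{eq:spec} at $\lambda=-\nu$.

After extending a jet by ${\rm Ext}(\nu)$, apply \eqref{eq:solve} to $w=P_k+\nu x_k$, and replace $x_k$ by $x_k-y$. Since $\|w\|\lesssim\nu r_\nu\le\kappa^{3/2}$, the jet stays $\nu$-slow, and now
\begin{equation}\label{eq:damp}
\|P_k+\nu x_k\|\le1 .
\end{equation}

\paragraph{Step 3: the next level.} Suppose that $\nu'=\nu/K\ge\nu_0$. In this step write $r=r_{\nu'}$, so that $r_\nu=\sqrt K\,r$ and $\sqrt\nu\,r=\nu'$. Let $u(s)=\sum_{j<k}x_js^j$ be $\nu'$-slow.

With $\Lambda=K^{1/(2k)}$, the jet $u(\Lambda s)$ is $\nu$-slow. Extend it by Step 2 to order $k'=3k\ell$, and undo the scaling. We obtain $x(s)=u(s)+y(s)$, where $y(s)=\sum_{j=k}^{k'}x_js^j$. The new coefficients satisfy \eqref{eq:damp}, and $\|x_j\|\lesssim r_\nu\Lambda^{-j}$ for all $j$. In particular,
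\[
A:=\max_{j\ge k}\|x_j\|\lesssim r .
\]
We will improve this to $A\lesssim r/K$.

For $|s|\le1$, the terms of $m(x(s))$ of degree above $k'$ are ${\cal O}(\sqrt\kappa\,r_\nu^2\Lambda^{-k'})={\cal O}(1)$. Moreover, $1+\|b\|+r^3\lesssim\nu'r$. So $m(x(s))=-\nu y(s)+{\cal O}(\nu'r)$, and
\begin{equation}\label{eq:fit3}
\dist\big(\nabla W(z+x(s)),\,\cC(-\nu y(s))\big)\lesssim\nu'r .
\end{equation}
Hence $\|\nabla W(z+x(s))\|\lesssim\nu'r+\nu A|s|^k$. The coefficient bound gives, uniformly in $t\in(0,1]$,
\begin{equation}\label{eq:F}
\|F_j\|\lesssim\nu r\quad\text{for all }j,\qquad\quad\|F_j\|\lesssim t^{-k}\nu'r+t\nu A\quad\text{for }j<k .
\end{equation}

Next, $|x_j|_\nu\lesssim r$ for all $j\le k'$, by induction on $j$. Indeed, pair the formula for $F_j$ with $x_j$. By \eqref{eq:T} and \eqref{eq:F}, $|x_j|_\nu^2\lesssim r^2+r^2|x_j|_\nu/\sqrt\nu$, and $r\le\sqrt\nu$.

Fix $|s|\le1$, and write $u=u(s)$ and $y=y(s)$. By \eqref{eq:fit3},
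\begin{align*}
c_0\nu\|y\|^2&\le-\ip{\nabla W(z+u+y)}y+{\cal O}(\nu'r\|y\|)\\
&=-\ip{\nabla W(z+u)}y-\ip y{Hy}-\cT(u+\tfrac y2,y,y)+{\cal O}(\nu'r\|y\|).
\end{align*}
Since $H\succeq-{\cal O}(1)$, we have $c_0\nu\|y\|^2+\ip y{Hy}\gtrsim\nu|y|_\nu^2$. The $\cT$ term is ${\cal O}(\nu'|y|_\nu^2)$ by \eqref{eq:T}, and can be absorbed.

The coefficients of $\nabla W(z+u(s))$ of degree $j<k$ are the $F_j$. The others are sums of terms $\frac12\cT(x_i,x_j,\cdot)$. Pairing such a term with $y$ gives ${\cal O}(\sqrt\nu\,r^2|y|_\nu)={\cal O}(\nu'r|y|_\nu)$. Using \eqref{eq:F}, we conclude that
\[
\nu|y(s)|_\nu\lesssim t^{-k}\nu'r+t\nu A,\qquad|s|\le1 .
\]
By the coefficient bound, $\nu A\le C_4(t^{-k}\nu'r+t\nu A)$, with $C_4\ge1$ independent of $t$. Choose $t=1/(2C_4)$ to get $\nu A\lesssim\nu'r$. Then $\|x_k\|\lesssim r$ and $\|P_k\|\le\nu A+1\lesssim\nu'r$. This proves ${\rm Ext}(\nu')$ and completes the induction.

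\paragraph{Step 4: the implicit step exists.} Let $r=r_{\nu_0}$ and $t=K/\nu_0\le K^{-5}$. Then $\|b/t\|\lesssim\nu_0r$. By \eqref{eq:solve}, there is a $\nu_0$-slow jet of order one with $\|(J+\nu_0)x_1+b/t\|\le1$. Extend it by Step 2 to order $\ell$, and put $y=x(t)$. Then
\[
\|m(y)+\nu_0y\|\lesssim t+\kappa^{3/2}t^{\ell+1}\lesssim t,\qquad\|y\|\lesssim tr\le K^{-5/2}.
\]
So \eqref{eq:implicit} holds.

\paragraph{Step 5: every implicit step is short.} Let $y\in\cS$ satisfy \eqref{eq:implicit}. For a cubic polynomial,
\[
W(z)-W(z+y)=-\ip{\nabla W(z+y)}y+\tfrac12\ip y{Hy}+\tfrac13\cT(y,y,y).
\]
By \eqref{eq:lipC} and \eqref{eq:fit}, the first term is at least $c_0\nu_0\|y\|^2-{\cal O}(1)$. By \eqref{eq:T0} at $2y$, the other two sum to at least $-{\cal O}(1)$. Hence $W(z+y)+c_0\nu_0\|y\|^2\le{\cal O}(1)$. Together with \eqref{eq:floor}, this gives $\|y\|\lesssim\nu_0^{-1/2}$. Then $\|h(z+y)\|\lesssim\sqrt{\nu_0}$ by \eqref{eq:model} and \eqref{eq:implicit}.

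\paragraph{The depth.} Step 4 starts from $b\in\cS_0$. Each use of $J$, $Q$, (S) or (W) raises the index of the subspace by one. Step 1 calls Ext at its own level, up to order $2\ell$. Step 2 calls Step 1 at no more than $\ell$ levels for each of its $2\ell$ refinements. The proof of ${\rm Ext}(\nu')$ at order $k$ calls these steps and Ext only at higher levels, with orders at most $3k\ell$. There are fewer than $\ell$ levels, so the recursion ends. The largest index reached depends only on $\ell$, and not on any implied constant. We take $I$ to exceed it.\qed

\section{Proof of Lemma~\ref{lem:chain}}
The symbols $N,M,R,r$ in this section are unrelated to those above. Let $\zeta=\omega/\pi\in[0,\frac12)$. For integers $N\ge4$ and $M\ge1$, put $r=1-1/N$ and $R=N^{1-\zeta}\ge2$.

Let $S$ be the right shift on $\ell_2(\mathbb Z)$, and let $\Gamma=N({\rm Id}-rS)$. Real powers of $\Gamma$ and $\Gamma^\top$ are defined by the binomial series, and they all commute. Powers of $\Gamma$ preserve support in $[s,\infty)$, and powers of $\Gamma^\top$ preserve support in $(-\infty,s]$. Define
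\[
\Sigma=(\Gamma\Gamma^\top)^{1-\zeta},\qquad Z=\Gamma^\zeta(\Gamma^\top)^{-\zeta}.
\]
The Fourier symbol $N(1-re^{{\rm i}\vartheta})$ of $\Gamma$ has modulus in $[1,2N]$ and argument in $(-\frac\pi2,\frac\pi2)$. Hence ${\rm Id}\preceq\Sigma\preceq4R^2\,{\rm Id}$, the operator $Z$ is orthogonal, and $\ip v{Zv}\ge\cos\omega\|v\|^2$.

For $0\le k\le M$, let $v_k$ be $N^{-1/2}$ times the indicator of the block $\{10kN+1,\dots,10kN+N\}$. Put $u_k=\Gamma^{-\zeta}v_k$. Since $\|\Gamma^{-\zeta}\|\le1$, we have $\sum_k\ip{u_k}x^2\le\|x\|^2$. The entries of $(\Gamma\Gamma^\top)^{-1}$ are $r^{|i-j|}/(2N-1)$, and
\[
\gamma_{kl}:=\ip{u_k}{\Sigma^{-1}u_l}=\ip{v_k}{(\Gamma\Gamma^\top)^{-1}v_l}>0 .
\]
Let $\gamma=\gamma_{kk}$ and $\beta=\gamma_{k,k+1}/\gamma$, which do not depend on $k$. From $\frac14\le r^N\le e^{-1}$ and geometric decay,
\begin{equation}\label{eq:gram}
\gamma\ge\tfrac18,\qquad4^{-11}\le\beta\le e^{-8},\qquad\textstyle\sum_{l\ne k}\gamma_{kl}/\gamma\le3\beta .
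\end{equation}
Define $\chi(t)=t^2(t-1)/(1+t^2/R^2)$ and
\[
\Phi(x)=\frac12\ip x{\Sigma x}-\frac1\gamma\Big(\ip{u_0}x+\sum_{k=1}^M\int_0^{\ip{u_k}x}(t-\chi(t))\,dt\Big),\qquad f=Z\nabla\Phi .
\]

\paragraph{Gap and smoothness.} For $|t|\ge2$, $\chi(t)$ has the sign of $t$ and $|\chi(t)|\ge|t|$. So each integral is at most an absolute constant, and $\Phi(0)-\inf\Phi={\cal O}(M)$. With $s=t/R$, we have $\chi(t)=(R^3s^3-R^2s^2)/(1+s^2)$. Thus $|\chi^{(j)}|={\cal O}_j(R^{3-j})$ for $j\ge1$. Since $\sum_k\ip{u_k}x^2\le\|x\|^2$, the $j$th derivative of $\nabla\Phi$ is also ${\cal O}_j(R^{3-j})$.

\paragraph{A small field forces the last block.} Suppose that $\|f(x)\|=\|\nabla\Phi(x)\|\le4^{-12}$. Put $t_k=\ip{u_k}x$, $a_0=1$, and $a_k=t_k-\chi(t_k)$ for $k\ge1$. Pairing $\nabla\Phi(x)=\Sigma x-\gamma^{-1}\sum_la_lu_l$ with $\Sigma^{-1}u_k$ gives
\begin{equation}\label{eq:stat}
\Big|\chi(t_k)-\sum_{l\ne k}\frac{\gamma_{kl}}\gamma a_l\Big|\le\frac\beta4,\qquad1\le k\le M .
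\end{equation}
Let $\chi_*=\max_{k\ge1}|\chi(t_k)|$. Then $|a_l|\le2+2\chi_*$, so \eqref{eq:gram} and \eqref{eq:stat} give $\chi_*\le7\beta<0.003$. Since $\chi<-0.01$ on $(-\infty,-0.1]$, all $a_l\ge-0.11$.

If $a_{k-1}\ge0.99$, then \eqref{eq:stat} gives $\chi(t_k)\ge(0.99-0.33-0.25)\beta>0$. So $t_k>1$ and $a_k\ge0.99$. By induction, $t_M>1$. We conclude that $\|f(x)\|>4^{-12}$ whenever $\ip{u_M}x=0$.

\paragraph{Slow revelation.} At any $x$, with $a_l$ defined as above,
\[
\textstyle f(x)=\Gamma(\Gamma^\top)^{1-2\zeta}x-\gamma^{-1}\sum_la_l(\Gamma^\top)^{-\zeta}v_l .
\]
The first term extends the support by at most one position to the right. The $l$th term of the sum vanishes to the right of block $l$. For $l\ge1$, $a_l=0$ if $x$ is supported to the left of that block.

Let $s_1<s_2<\cdots$ list the positive integers outside the blocks. If $x$ is supported in $(-\infty,s_j]$, then $f(x)$ is supported in $(-\infty,s_{j+1}]$. Also, $f(0)$ is supported in $(-\infty,s_1]$.

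Put $E_0=\{0\}$ and $E_{j+1}=E_j+{\rm span}f(E_j)$. These spaces are finite-dimensional, and $E_j$ is supported in $(-\infty,s_j]$. For $T=9MN$ we have $s_T=10MN$. So $u_M\perp E_T$, and $\|f\|>4^{-12}$ on $E_T$.

\paragraph{Restriction and scaling.} Let $\Pi$ be the orthogonal projection onto $E=E_{T+1}$, and put $B=\Pi Z^\top|_E$. Then $\|B\|\le1$ and $\ip v{Bv}\ge\cos\omega\|v\|^2$. Hence $\|B^{-1}\|\le1/\cos\omega$. Define $\tilde f=B^{-1}\Pi\nabla\Phi$ on $E$. For $x\in E_T$, we have $f(x)\in E$ and $Bf(x)=\Pi\nabla\Phi(x)$. So $\tilde f=f$ on $E_T$.

With $\epsilon'=2\cdot4^{12}\epsilon$, set
\[
g(\theta)=\epsilon'\tilde f(R\theta),\qquad U(\theta)=\sqrt{d_0}\,\epsilon'R^{-1}\Phi(R\theta),\qquad\theta\in E .
\]
Property 2 holds. Since $\nabla U=\sqrt{d_0}Bg$ and $\sqrt{d_0}\cos\omega\ge c_0$, the three inequalities of H\ref{h:bias} hold as well.

The derivatives of $g$ and $\nabla U$ of orders $1,\dots,p$ are all ${\cal O}(\epsilon R^3)$, and the gap is ${\cal O}(\epsilon M/R)$. For small $\epsilon$, we can therefore satisfy property 1 with $R\asymp\epsilon^{-1/3}$ and $M\asymp\epsilon^{-4/3}$. Then $N=R^{\pi/(\pi-\omega)}$, and $T=9MN\asymp\epsilon^{-\ex(\omega)}$.\qed

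\end{document}
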